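# Optimal Conversion to Real Numbers of the Complex Moment/Sum-of-Squares Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** At order $d$ and in $n$ variables, the complex hierarchy of Josz and Molzahn involves a Hermitian matrix of size $N=\binom{n+d}{d}$, usually passed to a solver as a real matrix of size $2N$. We ask how much of this doubling is needed in the presence of equality constraints. For $n\geqslant2$ variables of modulus one, the smallest real size is exactly $2N-\mu$, where $\mu$ is the cardinality of the largest centrally symmetric set of exponents of degree at most $d$. No real semidefinite relaxation that is at least as tight can be smaller. For $n\geqslant3$, allowing any number of blocks reduces the largest one by exactly one row. As $d$ grows, the factor $2$ is replaced by $4/3$ in two variables and by $3/2$ in three. In contrast, a sphere constraint in three or more variables yields no saving.

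**Key words.** Complex polynomial optimization, Hermitian sums of squares, semidefinite extension degree, unimodular optimization, central symmetry.

## 1. Introduction

Optimization over complex numbers of prescribed modulus occurs in angular synchronization [3], in phase retrieval [19], and in power networks with regulated voltage magnitudes. Josz and Molzahn [12, 13] treat such problems with a hierarchy of relaxations built on squared moduli of holomorphic polynomials. Most solvers work in real numbers, so each Hermitian matrix of size $N$ is then replaced by a symmetric matrix of size $2N$, as in [9]. For the Shor relaxation, it is observed in [12, Section 2.1 and Appendix C] that one row and one column can be deleted without changing the bound. This suggests a question that does not seem to have been raised. *How many rows do the constraints allow us to delete, and can an entirely different real relaxation do better?*

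Known conversions sit at two extremes. Wang [20] removes the linear constraints of the standard conversion and keeps the size $2N$, including for unimodular variables. Size $N$ suffices if the variables are real [12], if all the data are real [21], or if the variables are unimodular and the exponents are centrally symmetric [15, 5].

Lower bounds rest on the factorization theorem of Gouveia, Parrilo, and Thomas [11]. Building on Fawzi [7], Averkov [2] proved that the matrix size of the real hierarchy is optimal on sets with non-empty interior. His argument prescribes finitely many zeros of a polynomial, and prescribing $N-1$ zeros leads here only to the bound $N$. Lee, Wei, and de Wolf [16] obtained an asymptotic ratio of $\sqrt2$ between real and complex factorizations of certain matrices. Li and Shu [17] recently treated the Euclidean ball by a dimension count in a Grassmannian. We borrow from Scheiderer [18] and Fawzi [8] the idea of expanding a semialgebraic factorization at a point where it is smooth.

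We prove the following results:

1. a conversion that deletes $\delta$ rows whenever $\delta$ independent polynomials have real ratios on the feasible set (Proposition 3.1);
2. a lower bound, valid for all real relaxations at least as tight as the complex one, in terms of the same quantity $\delta$ on the zero set of a generic polynomial (Theorem 3.3);
3. as the main result, the exact real size for unimodular variables at every order (Theorem 4.1), together with its asymptotics (Corollary 4.4);
4. the absence of any such saving for the sphere and, more generally, for equality constraints with independent Levi forms (Theorem 3.4).

Section 2 shows the saving on two examples. Section 3 develops the general bounds, and Section 4 proves that they meet for unimodular variables. Section 5 lists what remains open. Two proofs are deferred to the appendices.

## 2. Motivation

We write $\mathbf i$ for the imaginary unit, $(\cdot)^H$ for the conjugate transpose, $\succcurlyeq0$ for positive semidefiniteness, and $\mathbb T$ for the unit circle in $\mathbb C$.

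### 2.1. Shor Relaxation

The Shor relaxation of a Hermitian quadratic program in $N$ variables replaces $zz^H$ by a matrix $Z=GG^H$. Each column of $G$ may be multiplied by a phase so that its first entry is real. The columns then have $2N-1$ real coordinates, so $Z$ is a linear image of a real positive semidefinite matrix of size $2N-1$. This is the reduction of [12, Appendix C].

Now suppose that $|z_1|^2=|z_2|^2$ is among the constraints. With $w_1:=z_1+z_2$ and $w_2:=\mathbf i(z_1-z_2)$, it reads $\operatorname{Im}(w_1\overline{w_2})=0$. After this change of basis, the leading $2\times2$ block of $Z$ is real. The first two rows of $G$ thus have a real Gram matrix, and multiplying $G$ on the right by a unitary matrix makes both of them real. Size $2N-2$ suffices.

### 2.2. Exploiting Central Symmetry

At higher orders the saving becomes a fixed fraction of the matrix. Consider two unimodular variables at order 3. The ten exponents form a triangle. Removing its vertices leaves seven exponents that are permuted by $\alpha\mapsto(2,2)-\alpha$. The corresponding monomials span a space with a basis made of $z_1z_2$ times real trigonometric polynomials. In this basis, the moment matrix has a real $7\times7$ principal block. The argument above then gives size 13 instead of 20. We will see that 12 is impossible.

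## 3. Real Size of the Complex Hierarchy

Fix $d\geqslant1$. Let $\mathbb C_d[z]$ be the space of holomorphic polynomials of degree at most $d$ in $n$ variables, of dimension $N:=\binom{n+d}{d}$. Given a non-empty set $K\subset\mathbb C^n$, let $V(K)$ be the space of their restrictions to $K$, and put
$$N(K):=\dim_{\mathbb C}V(K),\qquad \Sigma_d(K):=\Big\{\sum_j|p_j|^2 ~\Big|~ p_j\in V(K)\Big\}.$$

A real subspace $R\subset V(K)$ is *aligned* if $p\bar q$ is real on $K$ for all $p,q\in R$. Define
$$\delta(K):=\max\{\dim_{\mathbb R}R ~|~ R\text{ aligned}\},\qquad \boxed{r(K):=2N(K)-\delta(K).}$$
The real constants are aligned, so $\delta(K)\geqslant1$. An aligned subspace satisfies $R\cap\mathbf iR=\{0\}$, because $\mathbf i|p|^2$ is real only if $p=0$.

A *lift of format* $(m_1,\dots,m_t)$ of a set $C$, where $m_1\geqslant\dots\geqslant m_t$, is a description
$$C=\{\pi(u) ~|~ L_1(u)\succcurlyeq0,\dots,L_t(u)\succcurlyeq0\}.$$
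Here $u$ ranges over a real space of any finite dimension, $\pi$ and the $L_j$ are affine, and $L_j(u)$ is real symmetric of size $m_j$.

A *certificate cone* on $K$ is a finite-dimensional convex cone $C$ of non-negative functions on $K$ whose closure contains $\Sigma_d(K)$. This captures the relaxations that compete with the complex one. Indeed, a convex cone $C$ containing $1$ assigns to an objective $f$ the bound $\sup\{\lambda ~|~ f-\lambda\in C\}$. If this bound is always valid, the members of $C$ are non-negative. If it is never below the complex sum-of-squares bound of order $d$, then $|p|^2+\epsilon\in C$ for all $p\in\mathbb C_d[z]$ and $\epsilon>0$.

### 3.1. Conversion Along an Aligned Subspace

**Proposition 3.1.** *Let $R\subset V(K)$ be aligned of dimension $\delta$, and put $r:=2N(K)-\delta$. Then $\Sigma_d(K)$ has a lift of format $(r)$. If $\delta<N(K)$, it also has a lift of format $(r-1,r-1)$.*

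*Proof.* Since $R\cap\mathbf iR=\{0\}$, a real basis $v_1,\dots,v_\delta$ of $R$ extends to a complex basis of $V(K)$, which we write as a column $v$. Then $\Sigma_d(K)=\{v^HGv ~|~ G\succcurlyeq0\}$. For $G$ Hermitian, let $Q_G$ be the restriction of $\xi\mapsto\xi^HG\xi$ to $\mathbb R^\delta\times\mathbb C^{N(K)-\delta}$. It is a real quadratic form in $r$ variables. We claim that
$$\Sigma_d(K)=\{v^HGv ~|~ Q_G\succcurlyeq0\}.\tag{3.1}$$

One inclusion is clear. For the other, assume that $Q_G\succcurlyeq0$ and split $G$ into blocks after row and column $\delta$. Then $G_{22}\succcurlyeq0$. For every real $\xi_1$, the function $Q_G(\xi_1,\cdot)$ is bounded below, so the range of $G_{21}$ lies in that of $G_{22}$. The minimum of this function is $\xi_1^TS\xi_1$, where $S:=G_{11}-G_{12}G_{22}^+G_{21}$ and $(\cdot)^+$ is the pseudo-inverse. Hence $\operatorname{Re}S\succcurlyeq0$.

Subtracting $\mathbf i\operatorname{Im}S$ from $G_{11}$ therefore makes $G$ positive semidefinite. This does not change $v^HGv$ on $K$, because $\operatorname{Im}S$ is antisymmetric while $(\bar v_jv_k)_{j,k\leqslant\delta}$ is symmetric. This proves (3.1).

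If $\delta<N(K)$, let $x+\mathbf iy$ be the last coordinate of $\xi$. The form $Q_G$ has no term in $xy$. If it is non-negative, completing the square in $x$ writes it as a non-negative form free of $y$ plus a non-negative form free of $x$. Conversely, any such sum is non-negative. This is the chordal decomposition [1] for two cliques, and it gives the format $(r-1,r-1)$. ∎

On the moment side, (3.1) amounts to deleting $\delta$ rows and columns as in Section 2.1. A multiplier of an inequality constraint is converted in the same way, at its own degree.

### 3.2. Lower Bound from a Zero Set

The next lemma is a variant of the factorization theorem of [11]. Its proof is in Appendix A.

**Lemma 3.2.** *Assume that a certificate cone on $K$ has a lift of format $(m_1,\dots,m_t)$. Then there are real positive semidefinite matrices $A_j(x)$ and $B_j(p)$ of size $m_j$, with $B_j$ semialgebraic in $p$, such that*
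$$|p(x)|^2=\sum_{j=1}^t\operatorname{Tr}\big(A_j(x)B_j(p)\big),\qquad\forall x\in K,~\forall p\in\mathbb C_d[z].\tag{3.2}$$

**Theorem 3.3.** *Under the same assumption, there is a dense open set $\Omega\subset\mathbb C_d[z]$ with the following property. Let $p\in\Omega$ vanish on a non-empty set $Z\subset K$. Assume either that $Z$ is a connected real-analytic submanifold of $\mathbb C^n$, or that $Z$ is finite and $t=1$. Then*
$$m_1\geqslant r(Z)+2\qquad\text{or}\qquad m_1=m_2=r(Z)+1.$$

*Proof.* On a dense open set $\Omega$, each semialgebraic map $B_j$ is of class $C^1$ and has locally constant rank [4, Chapter 7]. Fix $p\in\Omega$ and let $s_j:=\operatorname{rank}B_j(p)$. Near $p$ we have $B_j=W_jW_j^T$, where $W_j$ is a $C^1$ matrix with $s_j$ independent columns. For instance, take $W_j=B_j[\,\cdot\,,J]\,B_j[J,J]^{-1/2}$, where $B_j[J,J]$ is an invertible principal submatrix of size $s_j$.

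With $U_j(x):=A_j(x)^{1/2}$, the right-hand side of (3.2) is $\sum_j\|U_j(x)W_j\|_F^2$. Thus $U_j(x)W_j(p)=0$ for $x\in Z$. Let $E_j$ be the sum of the ranges of the $U_j(x)$ over $x\in Z$. It is orthogonal to the columns of $W_j(p)$, so
$$\dim E_j\leqslant m_j-s_j.$$
Let $D_j$ be the differential of $W_j$ at $p$. Apply (3.2) to $p+\epsilon q$, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives
$$|q(x)|^2=\sum_j\|U_j(x)D_j(q)\|_F^2,\qquad\forall x\in Z,~\forall q\in\mathbb C_d[z].\tag{3.3}$$
Each entry of $U_j(x)D_j(q)$ is therefore a real-linear function of $q$ that vanishes when $q(x)=0$. It must equal $\operatorname{Re}(a\,q(x))$ for some $a\in\mathbb C$ independent of $q$.

Call a subset of $Z$ *thin* if some real polynomial vanishes on it without vanishing on all of $Z$. If $Z$ is connected and analytic, finite unions of thin sets are thin. For $\xi\in\mathbb R^{s_j}$, define
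$$S_{j,\xi}:=\{x\in Z ~|~ U_j(x)D_j(\cdot)\xi\neq0\},\qquad R_{j,\xi}:=\{q\in\mathbb C_d[z] ~|~ D_j(q)\xi\perp E_j\}.$$
Call block $j$ *active* if some $S_{j,\xi}$ is not thin. An active block has $s_j\geqslant1$.

At least one block is active. Indeed, (3.3) with $q=1$ shows that the finitely many sets $S_{j,\xi}$, with $\xi$ a coordinate vector, cover $Z$. This settles the analytic case. If $Z$ is finite and $t=1$, a generic $\xi$ gives $S_{1,\xi}=Z$.

Suppose that $S_{j,\xi}$ is not thin. For each $x\in S_{j,\xi}$, there is $a\neq0$ such that $\operatorname{Re}(a\,q(x))=0$ for all $q\in R_{j,\xi}$. For $q_1,q_2\in R_{j,\xi}$, the polynomial $\operatorname{Im}(q_1\bar q_2)$ thus vanishes on $S_{j,\xi}$, and hence on $Z$. So the image of $R_{j,\xi}$ in $V(Z)$ is aligned. Its real codimension is at most $\dim E_j$, whence
$$m_j\geqslant r(Z)+s_j\qquad\text{for every active block } j.$$

The conclusion follows if two blocks are active or if an active block has $s_j\geqslant2$. Otherwise there is a single active block $j$, and $s_j=1$. The other blocks, if any, contribute to (3.3) only on a thin set. Every $q\in R_{j,1}$ then vanishes on $Z$, so $m_j-1\geqslant2N(Z)\geqslant r(Z)+1$. ∎

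Proposition 3.1 is thus optimal as soon as $r(Z)\geqslant r(K)-2$. In other words, we must show that restricting to a generic zero set annihilates only the multiples of $p$ and creates no larger aligned subspace.

### 3.3. Sphere Constraints

For a real-valued polynomial $h$, let $\partial h(x)$ be the complex-linear part of its differential. Its *Levi form* at $x$ is $w\mapsto\sum_{j,k}\frac{\partial^2h}{\partial z_j\partial\bar z_k}(x)\,w_j\bar w_k$.

**Theorem 3.4.** *Let $n\geqslant2$ and $X:=\{h_1=\dots=h_l=0\}$, where $l\geqslant0$ and the $h_i$ are real-valued polynomials. Assume that $K$ contains a neighborhood in $X$ of a point $x_0\in X$ such that:*

1. *$\partial h_1(x_0),\dots,\partial h_l(x_0)$ are linearly independent over $\mathbb C$;*
2. *their common kernel has a complex hyperplane $H$ on which the Levi forms of $h_1,\dots,h_l$ at $x_0$ are linearly independent over $\mathbb R$.*

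*Then some certificate cone on $K$ has a lift of format $(m_1,\dots,m_t)$ if and only if $m_1\geqslant2N-1$ or $m_1=m_2=2N-2$.*

*Proof.* Sufficiency follows from Proposition 3.1 with $\delta=1$, after padding the blocks.

For necessity, choose a complex-affine function $p^0$ vanishing at $x_0$ whose differential cuts $H$ out of the common kernel. The restriction of $p^0$ to $X$ is a submersion at $x_0$. Hence every $p$ close to $p^0$ has a zero in $X$ close to $x_0$. Choose such a $p\in\Omega$ that is irreducible of degree $d$, which is possible since $n\geqslant2$.

Near this zero, $Y:=\{p=0\}$ is a complex manifold. Let $Z\subset K$ be a small connected open piece of the analytic manifold $X\cap Y$. By continuity, at each $x\in Z$ the forms $\partial h_i(x)$ are independent on $T_xY$, and the Levi forms are independent on their common kernel $H_x\subset T_xY$.

The first property gives $T_xZ+\mathbf iT_xZ=T_xY$. A polynomial $q\in\mathbb C_d[z]$ that vanishes on $Z$ therefore vanishes on an open subset of $Y$, so it is a constant multiple of $p$. Thus $N(Z)=N-1$.

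Let $q_1\neq0$ and $q_2$ belong to an aligned subspace of $V(Z)$. Near a point of $Z$ where $q_1\neq0$, the function $\varphi:=q_2/q_1$ is holomorphic on $Y$ and real on $Z$. Locally on $Y$, we can write $\operatorname{Im}\varphi=\sum_i\lambda_ih_i$ with smooth real $\lambda_i$. Take Levi forms at $x\in Z$ and restrict them to $H_x$. The left-hand side gives zero. The right-hand side gives the combination of the Levi forms of the $h_i$ with coefficients $\lambda_i(x)$.

Hence the $\lambda_i$ vanish on $Z$. So does the differential of $\operatorname{Im}\varphi$ on $Y$, and with it that of $\varphi$. By analyticity, $q_2$ is a real multiple of $q_1$ on $Z$. Therefore $\delta(Z)=1$ and $r(Z)=2N-3$, and Theorem 3.3 applies. ∎

The theorem covers any set with non-empty interior in a sphere of $\mathbb C^n$, $n\geqslant3$, since the Levi form is definite and $\dim H=n-2$. It also covers sets with non-empty interior in $\mathbb C^n$, $n\geqslant2$. On the latter, the real hierarchy needs a block of size $\binom{2n+d}{d}$ [2, Corollary 3]. The limiting size ratio $2^{d-1}$ between the two hierarchies, computed in [12, Section 3.4], is thus unchanged when both are formulated optimally.

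## 4. Application to Unimodular Optimization

Consider the constraints $|z_1|^2=\dots=|z_n|^2=1$. Theorem 3.4 does not apply, because the common kernel is zero.

Cancelling factors $|z_k|^2$ in a monomial lowers its degree in both $z$ and $\bar z$. It follows that two polynomials of degree at most $d$ in each of $z$ and $\bar z$ agree on $\mathbb T^n$ exactly when they differ by a combination of the constraints allowed at order $d$. The complex sum-of-squares bound of order $d$ is therefore $\sup\{\lambda ~|~ f-\lambda\in\Sigma_d(\mathbb T^n)\}$.

### 4.1. Optimal Size

Let $P:=\{\alpha\in\mathbb N^n ~|~ |\alpha|\leqslant d\}$, where $|\alpha|$ is the sum of the entries, and define
$$\mu:=\max_{c\in\mathbb Z^n}\#\big(P\cap(c-P)\big).$$
Vectors are ordered entrywise. Prepending $d-|\alpha|$ to each $\alpha$ shows that
$$\mu=\max_{c\in\mathbb N^{n+1},~|c|=2d}w_d(c),\qquad\text{where}\quad w_j(c):=\#\{\beta\in\mathbb N^{n+1} ~|~ \beta\leqslant c,~|\beta|=j\}.\tag{4.1}$$

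Call a vector *balanced* if its entries differ by at most one. For $0\leqslant s\leqslant c_0+c_1$, the number of pairs $(\beta_0,\beta_1)\leqslant(c_0,c_1)$ with sum $s$ is $1+\min\{s,\,c_0+c_1-s,\,c_0,\,c_1\}$. Moving two entries of $c$ closer together thus never decreases $w_j(c)$. So for fixed $|c|$, every $w_j$ is maximized by the balanced vectors.

**Theorem 4.1.** *Let $n\geqslant2$, $d\geqslant1$, and $r:=2N-\mu$.*

1. *The cone $\Sigma_d(\mathbb T^n)$ has lifts of formats $(r)$ and $(r-1,r-1)$.*
2. *Every lift of a certificate cone on $\mathbb T^n$ satisfies $m_1+\dots+m_t\geqslant r$.*
3. *If $n\geqslant3$ and $K\subset\mathbb T^n$ has non-empty interior in $\mathbb T^n$, then every lift of a certificate cone on $K$ satisfies $m_1\geqslant r$ or $m_1=m_2=r-1$.*

For $p=\sum p_\alpha z^\alpha$, write $p^*:=\sum\overline{p_\alpha}z^{-\alpha}$, so that $p^*=\bar p$ on $\mathbb T^n$. Let $\mathcal Z(p)$ be the set of common zeros of $p$ and $p^*$ in $(\mathbb C\setminus\{0\})^n$.

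*Proof.* Let $c\in\mathbb Z^n$ attain $\mu$. The polynomials $q\in\mathbb C_d[z]$ with $q^*=z^{-c}q$ form a real space of dimension $\mu$. It is aligned because $q_1q_2^*=z^{-c}q_1q_2=q_1^*q_2$. Moreover $\mu<N$, since $P$ is not centrally symmetric. Point 1 follows from Proposition 3.1.

For Point 3, take $x$ in the interior of $K$ and set $p^0:=(z_1/x_1-1)+\mathbf i(z_2/x_2-1)$. This polynomial vanishes at $x$, and its restriction to $\mathbb T^n$ is a submersion there. Choose $p\in\Omega$ close to $p^0$ to which Proposition 4.2 below applies. Then $p$ vanishes on a connected analytic manifold $Z\subset K$ of real dimension $n-2$. Being contained in $\mathbb T^n$, this manifold is totally real, so its complex Zariski closure has dimension at least $n-2$. That closure is therefore $\mathcal Z(p)$. Proposition 4.2 gives $r(Z)\geqslant r-2$, and Theorem 3.3 proves Point 3.

For Point 2, merge all blocks into one. If $n\geqslant3$, apply Point 3. If $n=2$, the polynomial $1+z_1^d+z_2^d$ has $2d^2$ transversal zeros on $\mathbb T^2$. They are the points where $\{z_1^d,z_2^d\}$ is the pair of primitive cube roots of unity. They persist for a nearby $p\in\Omega$ to which Proposition 4.2 applies, so $\mathcal Z(p)\subset\mathbb T^2$. Apply Theorem 3.3 to the finite set $Z=\mathcal Z(p)$, for which again $r(Z)\geqslant r-2$. ∎

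### 4.2. Aligned Subspaces on a Generic Zero Set

**Proposition 4.2.** *Let $n\geqslant2$. For almost every $p\in\mathbb C_d[z]$:*

1. *$\mathcal Z(p)$ is irreducible of dimension $n-2$ if $n\geqslant3$, and consists of $2d^2$ points if $n=2$;*
2. *every $Z\subset\mathbb T^n\cap\mathcal Z(p)$ that is Zariski dense in $\mathcal Z(p)$ satisfies $N(Z)=N-1$ and $\delta(Z)\leqslant\mu$.*

The proof reduces to a counting lemma, established in Appendix B. Two vectors are *comparable* if one is entrywise at most the other.

**Lemma 4.3.** *Let $n\geqslant2$. Let $\alpha_1,\dots,\alpha_D$ be distinct elements of $P\setminus\{0\}$, and likewise $\beta_1,\dots,\beta_D$. Assume that the indices are partitioned into groups $G_1,\dots,G_g$ such that:*

1. *$\alpha_i+\beta_i$ is constant on each group;*
2. *$\alpha_i$ and $\beta_j$ are comparable whenever the group of $i$ strictly precedes that of $j$.*

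*Then $D\leqslant\mu$.*

*Proof of Proposition 4.2.* Put $V:=\mathbb C_d[z]$ and $V^*:=\{q^* ~|~ q\in V\}$. A non-zero polynomial in the coefficients $p_\alpha$ and their conjugates vanishes only on a null set. We may thus assume that $(p,p^*)$ lies in any given non-empty Zariski open subset of $V\times V^*$. We may also assume that the $2N$ numbers $p_\alpha,\overline{p_\alpha}$ are algebraically independent over $\mathbb Q$.

*Step 1: equations of the zero set.* Let $\mathcal X$ be a smooth projective compactification of $(\mathbb C\setminus\{0\})^n$ on which both $(1:z_1:\dots:z_n)$ and $(1:z_1^{-1}:\dots:z_n^{-1})$ extend to morphisms to $\mathbb P^n$. Let $\mathcal L_1,\mathcal L_2$ be the pullbacks of $\mathcal O(d)$. They have no base points. Their spaces of sections are $V$ and $V^*$, because both morphisms are birational.

By Bertini's theorems [14], a general member of a base-point-free linear system on a smooth irreducible complex variety is smooth. It is also irreducible if the associated map has an image of dimension at least two. Applying this twice, the common zero scheme of $p$ and $p^*$ in $\mathcal X$ is smooth of codimension two, and irreducible if $n\geqslant3$. For a general pair it meets the boundary in dimension at most $n-3$, so it is the closure of $\mathcal Z(p)$. If $n=2$, it has $\mathcal L_1\cdot\mathcal L_2=2d^2$ points, since inversion is a quadratic transformation of the plane. This proves Point 1.

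Let $\mathcal J$ be the ideal sheaf of this scheme. The Koszul sequence
$$0\longrightarrow\mathcal O_{\mathcal X}\longrightarrow\mathcal L_2\oplus\mathcal L_1\xrightarrow{~(p,\,p^*)~}\mathcal J\otimes\mathcal L_1\otimes\mathcal L_2\longrightarrow0$$
is exact, and $H^1(\mathcal X,\mathcal O_{\mathcal X})=0$ because $\mathcal X$ is rational. For $Z$ as in Point 2, it follows that
$$f\in\operatorname{span}(V\cdot V^*)~\text{ and }~f_{|Z}=0\quad\Longrightarrow\quad f\in I:=pV^*+p^*V.\tag{4.2}$$

*Step 2: initial exponents.* On the field $\mathbb Q(p_\alpha,\overline{p_\alpha})$, consider the order of vanishing in the variables $p_\alpha,\overline{p_\alpha}$ with $\alpha\neq0$. Extend it to a valuation $\nu_0$ of $\mathbb C$. For a non-zero Laurent polynomial $f=\sum f_\gamma z^\gamma$, define
$$\nu(f):=\min_{f_\gamma\neq0}\big(\nu_0(f_\gamma),\gamma\big)$$
in the lexicographic order. Let $\operatorname{in}(f)$ be the unique exponent attaining the minimum. Then $\nu$ is additive on products. The value of a sum is at least the smallest value of its terms, with equality if that value occurs only once.

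Polynomials with distinct initial exponents are thus linearly independent. Every finite-dimensional space has a basis of this kind: choose $f\neq0$, pass to the hyperplane where the coefficient of $z^{\operatorname{in}(f)}$ vanishes, and repeat.

By construction, $\operatorname{in}(p)=\operatorname{in}(p^*)=0$. The elements $p^*z^\alpha$ and $pz^{-\alpha}$ of $I$, with $\alpha\in P$, provide $2N-1$ distinct initial exponents. Also $\dim I\leqslant2N-1$, because $pp^*$ belongs to both summands. Hence
$$\operatorname{in}(f)\in P\cup(-P),\qquad\forall f\in I\setminus\{0\}.\tag{4.3}$$

Let $V_0\subset V$ consist of the polynomials without constant term, so that $V=\mathbb Cp\oplus V_0$. Suppose that $q\in V_0\setminus\{0\}$ vanishes on $Z$. Apply (4.2) and (4.3) to $qz_k^{-d}$. They show that $\operatorname{in}(q)$ is comparable with $d$ times the $k$th unit vector, so it lies on the $k$th axis. Taking $k=1,2$ gives $\operatorname{in}(q)=0$, a contradiction. Restriction thus identifies $V_0$ with $V(Z)$, and $N(Z)=N-1$.

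*Step 3: an adapted basis.* Let $R\subset V_0$ be aligned on $Z$, of dimension $D$. The complex space $E:=R\oplus\mathbf iR$ has dimension $D$. For $q=u+\mathbf iv$ with $u,v\in R$, set $q^\#:=u^*+\mathbf iv^*=(u-\mathbf iv)^*$. This defines an injective complex-linear map from $E$ to $V^*$, whose values have no constant term.

The expression $q_1q_2^\#-q_2q_1^\#$ vanishes on $Z$ for $q_1,q_2\in R$. By bilinearity and (4.2),
$$q_1q_2^\#-q_2q_1^\#\in I,\qquad\forall q_1,q_2\in E.\tag{4.4}$$

We now build a basis adapted to both $\nu(q)$ and $\nu(q^\#)$, as one does for two non-Archimedean norms [10]. Put $\rho(q):=\nu(q)-\nu(q^\#)$ for $q\neq0$. This function attains a minimum on every non-zero subspace of $E$. Indeed, take a basis $(f_i)$ of the subspace for which the $\operatorname{in}(f_i^\#)$ are distinct. Then $q=\sum\lambda_if_i$ satisfies
$$\nu(q)\geqslant\min_i\nu(\lambda_if_i)\geqslant\min_i\nu(\lambda_if_i^\#)+\min_i\rho(f_i)=\nu(q^\#)+\min_i\rho(f_i).$$

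Starting from $E_1:=E$, let $q_i$ minimize $\rho$ on $E_i\setminus\{0\}$, and put
$$\alpha_i:=\operatorname{in}(q_i),\qquad\beta_i:=-\operatorname{in}(q_i^\#).$$
Let $E_{i+1}$ be the hyperplane of $E_i$ on which the coefficient of $z^{\alpha_i}$ vanishes. This yields $D$ pairs of elements of $P\setminus\{0\}$, and the $\alpha_i$ are distinct.

The $\beta_i$ are distinct too. If $\beta_i=\beta_j$ with $i<j$, choose $\lambda$ so that the initial terms cancel in $(q_i-\lambda q_j)^\#$. Then $\nu((q_i-\lambda q_j)^\#)>\nu(q_i^\#)$. But $q_i-\lambda q_j$ retains the initial term of $q_i$, so $\nu(q_i-\lambda q_j)\leqslant\nu(q_i)$. This contradicts the minimality of $\rho(q_i)$.

Finally, group the indices by increasing value of $\rho(q_i)$. The second component of $\rho(q_i)$ is $\alpha_i+\beta_i$, which is thus constant on each group. If $\rho(q_i)<\rho(q_j)$, then $\nu(q_iq_j^\#)<\nu(q_jq_i^\#)$. The difference of these two products is then non-zero, with initial exponent $\alpha_i-\beta_j$. By (4.3) and (4.4), $\alpha_i$ and $\beta_j$ are comparable. Lemma 4.3 gives $D\leqslant\mu$. ∎

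### 4.3. Comparison with the Standard Conversion

**Corollary 4.4.** *If $n\geqslant\max\{2,2d-1\}$, the optimal size is $r=2N-\binom{2d}{d}$. For fixed $n\geqslant2$,*
$$\lim_{d\to\infty}\frac rN=2-\kappa_n,\qquad\kappa_n:=\sum_{0\leqslant j\leqslant n/2}(-1)^j\binom{n+1}{j}\Big(1-\frac{2j}{n+1}\Big)^n.$$

*Proof.* Take $c$ balanced in (4.1). If $n+1\geqslant2d$, it has $2d$ entries equal to one and the others are zero, which gives the first claim. In general, inclusion-exclusion yields
$$\mu=\sum_{J\subset\{0,\dots,n\}}(-1)^{\#J}\binom{n+d-\sum_{k\in J}(c_k+1)}{n},$$
where terms with upper entry less than $n$ are omitted. Divide by $N$ and use $c_k/d\to2/(n+1)$. ∎

The constant $\kappa_n$ is the fraction of the volume of a simplex occupied by its largest centrally symmetric subset, computed by Fáry and Rédei [6]. Its first values are $\kappa_2=2/3$, $\kappa_3=1/2$, and $\kappa_4=46/125$. The saving is largest for few variables and high orders, as Table 1 illustrates.

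**Table 1.** *Real size of the relaxation of order $d$ on $\mathbb T^n$.*

| $n$ | $d$ | Hermitian size $N$ | $\mu$ | Standard size $2N$ | Optimal size $r$ |
|---|---|---|---|---|---|
| 2 | 2 | 6 | 4 | 12 | 8 |
| 2 | 3 | 10 | 7 | 20 | 13 |
| 2 | 6 | 28 | 19 | 56 | 37 |
| 3 | 2 | 10 | 6 | 20 | 14 |
| 3 | 4 | 35 | 19 | 70 | 51 |
| 3 | 6 | 84 | 44 | 168 | 124 |
| 4 | 5 | 126 | 51 | 252 | 201 |
| 5 | 3 | 56 | 20 | 112 | 92 |

*Remark 4.1.* The phase-invariant hierarchy of [12, Section 3.5] on $\mathbb T^{n+1}$ uses squared moduli of homogeneous polynomials. Setting one variable to $1$ identifies its cone with $\Sigma_d(\mathbb T^n)$, so Theorem 4.1 applies to it as well. At order one we have $\mu=2$. The Shor relaxation in $N\geqslant3$ unimodular variables, used in [3, 19], thus has optimal real size $2N-2$. The conversion of Section 2.1 exploits only two of the $N$ constraints, and the others cannot improve it.

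## 5. Conclusion

The cost of converting the complex hierarchy to real numbers depends on the equality constraints. A sphere in three or more variables saves nothing beyond the global phase. Unimodular constraints save one row for each exponent in a largest centrally symmetric subset of the simplex, and no real relaxation that is as tight for all objectives has a smaller total size.

Two cases remain open. On $\mathbb T^2$ we have determined the optimal total size, but not the optimal size of the largest block. Beyond the sets treated here, is $r(K)$ the optimal total size for every irreducible real algebraic set $K$ of dimension at least three?

## Appendix A. Semialgebraic Factorization

We prove Lemma 3.2. Let $F$ be the feasible set of the lift, and let $u^\circ$ be a point of its relative interior. The kernel of $L_j(u^\circ)$ is contained in that of $L_j(u)$ for every $u$ in the affine hull of $F$. After restricting to this hull and discarding these kernels, the system is strictly feasible.

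For $x\in K$, the affine function $u\mapsto\pi(u)(x)$ has infimum zero on $F$, since $\pi(F)$ is a cone of non-negative functions. Strong duality provides positive semidefinite matrices $A_j(x)$, which we pad with zeros to size $m_j$, such that
$$\pi(u)(x)=\sum_j\operatorname{Tr}\big(A_j(x)L_j(u)\big),\qquad\forall u\in F.$$

Let $\Pi_j$ be the orthogonal projector onto the sum of the ranges of the $A_j(x)$ over $x\in K$. Choose finitely many points $x_i$ such that, for every $j$, the matrix $\sum_iA_j(x_i)$ is positive definite on the range of $\Pi_j$. Given $p$, take $u^k\in F$ with $\pi(u^k)\to|p|^2$. Evaluating at the $x_i$ shows that the positive semidefinite matrices $\Pi_jL_j(u^k)\Pi_j$ are bounded. Any limit point $(B_1,\dots,B_t)$ satisfies (3.2).

The equations (3.2), indexed by $x\in K$, are polynomial in the real coordinates of $(p,B_1,\dots,B_t)$. By Hilbert's basis theorem, finitely many of them imply the others. Together with $B_j\succcurlyeq0$, they define a semialgebraic set that projects onto $\mathbb C_d[z]$. Such a projection has a semialgebraic section [4, Chapter 6]. ∎

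## Appendix B. Counting Comparable Exponents

We prove Lemma 4.3, assuming $D\geqslant1$ and all groups non-empty. Write $[\sigma,\tau]$ for the set of integer vectors between $\sigma$ and $\tau$, and define
$$M(a):=\max\Big\{\prod_{k=1}^n(\theta_k+1) ~\Big|~ \theta\in\mathbb N^n,~|\theta|=a\Big\}.$$
The maximum is attained at balanced vectors. For $a,a'\geqslant1$, we have
$$M(a)+M(a')\leqslant M(a+a').\tag{B.1}$$
Indeed, permute the entries of the two maximizers so that $\theta_1\geqslant1$ and $\theta'_2\geqslant1$. Expanding the products gives
$$\prod_k(1+\theta_k+\theta_k')\geqslant\prod_k(1+\theta_k)+\prod_k(1+\theta'_k)-1+\theta_1\theta_2'.$$

*Step 1: choice of a group.* For $0\leqslant s\leqslant g$, let $A_s$ be the set of the $\alpha_i$ from the first $s$ groups, and $B_s$ the set of the $\beta_j$ from the remaining groups. Then $\#A_s+\#B_s=D$, and each element of $A_s$ is comparable with each element of $B_s$.

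Let $h(S):=\max_{\gamma\in S}|\gamma|$, with $h(\emptyset):=0$. Since $h(A_0)<h(B_0)$ and $h(A_g)>h(B_g)$, there is $s\geqslant1$ such that
$$h(A_{s-1})\leqslant h(B_{s-1})\qquad\text{and}\qquad h(B_s)\leqslant h(A_s).$$
Exchanging $\alpha$ with $\beta$ and reversing the order of the groups preserves the hypotheses. It swaps the roles of $A_{s-1}$ and $B_s$, and those of $B_{s-1}$ and $A_s$. We may therefore assume that
$$h(B_s)\leqslant h(A_{s-1})\leqslant h(B_{s-1}).\tag{B.2}$$
If $A_{s-1}$ is empty, so is $B_s$. There is then a single group, and $D\leqslant\mu$ by the definition of $\mu$.

Otherwise, let $\theta$ be the entrywise maximum of $A:=A_{s-1}$, and put $a:=|\theta|\geqslant1$. By (B.2) and comparability, an element of $B_{s-1}$ with largest sum dominates all of $A$. Hence $b:=d-a\geqslant0$. Each element of $B_{s-1}$ lies either below some element of $A$ or above all of them. So $B_{s-1}$ is the disjoint union of
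$$B':=\{\beta\in B_{s-1} ~|~ \beta\leqslant\theta\}\qquad\text{and}\qquad B'':=\{\beta\in B_{s-1} ~|~ \beta\geqslant\theta,~\beta\neq\theta\}.$$

*Step 2: exponents below $\theta$.* The set $A\cap B'$ is a chain. Adding $0$ and $\theta$ to it gives a chain $0=\tau_0<\dots<\tau_l=\theta$ with $\#(A\cap B')\leqslant l$. Every element of $A\cup B'$ is non-zero and comparable with every $\tau_i$. It therefore belongs to some $[\tau_{i-1},\tau_i]\setminus\{\tau_{i-1}\}$. By (B.1),
$$\#A+\#B'\leqslant l+\sum_{i=1}^l\big(M(|\tau_i-\tau_{i-1}|)-1\big)\leqslant M(a).\tag{B.3}$$

*Step 3: exponents above $\theta$.* The elements of $B''$ have sum greater than $a\geqslant h(B_s)$, so they all come from the group $G_s$. For $\beta_i\in B''$, consider the two vectors
$$(d-|\beta_i|,~\beta_i-\theta)\qquad\text{and}\qquad(d-|\alpha_i|,~\alpha_i)$$
of $\mathbb N^{n+1}$. Their entries add up to $b$ and $d$ respectively, and the sum of the two vectors does not depend on $i$.

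Let $c=(c_0,c')\in\mathbb N\times\mathbb N^n$ be balanced, with $|c|=d+b$ and smallest entry $c_0$. Since balanced vectors maximize $w_b$, we get $\#B''\leqslant w_b(c)$. Two cases arise.

- *Case 1: $c_0<b$.* Then $b\geqslant1$ and $|c'|>d$.
- *Case 2: $c_0\geqslant b$.* Then $d\geqslant nb$. Redefine $c_0:=b$ and take $c'$ balanced with $|c'|=d$. All entries of $c$ are at least $b$, so $w_b(c)=\binom{n+b}{n}$. This is the number of $\beta\in P$ with $\beta\geqslant\theta$. Since $\theta\notin B''$, we have $\#B''\leqslant w_b(c)-1$.

*Step 4: comparison with $\mu$.* In both cases, the entries of $(c_0+a,c')$ add up to $2d$. By (4.1),
$$\mu\geqslant w_d(c_0+a,c')=\#\{\gamma\in[0,c'] ~|~ b-c_0\leqslant|\gamma|\leqslant d\}=w_b(c)+\#Q,\tag{B.4}$$
where $Q:=\{\gamma\in[0,c'] ~|~ b<|\gamma|\leqslant d\}$.

Let $\eta\in\mathbb N^n$ be balanced with $|\eta|=a$, and arrange both $\eta$ and $c'$ in non-increasing order. Both arise by dealing units cyclically to the $n$ coordinates. Hence $c'-\eta$ is non-negative and balanced, with sum $|c'|-a\geqslant b$. For each $\gamma\in[0,c'-\eta]$ with $|\gamma|=b$, the set $Q$ contains the translate $\gamma+([0,\eta]\setminus\{0\})$. Thus $\#Q\geqslant M(a)-1$.

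In Case 1, the balanced vector $c'-\eta$ has sum greater than $b\geqslant1$, so it has at least two non-zero entries. There are then at least two choices of $\gamma$. They give distinct translates, and $\#Q\geqslant M(a)$.

In either case, (B.3) and (B.4) give
$$D=\#A+\#B'+\#B''\leqslant M(a)+\#B''\leqslant\#Q+w_b(c)\leqslant\mu.\qquad∎$$
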